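# Graph-Structured Crawling: Intractable with Change Bits, Near-Optimal with Timestamps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work concerns crawling with correlated updates: a crawler must keep copies of $n$ objects current, and one hidden event may change many objects at once. Bateni, Chen, Esfandiari, and Tavakkol modeled such correlations by a graph, through the latent Bernoulli process. We ask whether an efficient crawler can exploit this graph. For binary edge weights and constant rates, we show that the answer depends on what a query returns.

Suppose a query only reveals whether the object has changed. Then, for every $\varepsilon>0$ and some $c>0$, it is NP-hard to distinguish two kinds of instances. In the first, one query per step keeps the average number of stale objects below $n^{\varepsilon}$. In the second, even $n^{c}$ queries per step leave $n^{1-\varepsilon}$ objects stale. The trivial factor $n$ of round robin is thus essentially the best possible.

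Suppose instead that a query returns the exact times of the changes. Then, on every graph, a polynomial-time crawler comes within a factor $1+\varepsilon$ of the staleness of the optimal adaptive crawler, using polylogarithmically more bandwidth.

## 1 INTRODUCTION

A crawler maintains copies of objects that change without notice, such as web pages or the listings on a map. The classical theory assumes that objects change independently [2, 6]. If the rates are known, an observation then says nothing about the other objects, and a fixed schedule is optimal. Real changes often have common causes. When a retail chain revises its hours, a crawler that notices the revision at one branch should visit the other branches at once.

Bateni et al. [4] formalized this idea as graph-structured crawling. In their latent Bernoulli process, hidden sources fire at random and update their neighbors in a graph. They proved that exactly selecting the best next object is #P-hard, gave an exponential-time dynamic program, and found that a learned crawler performs well in experiments. These results leave the central question open: *can an efficient crawler provably obtain the benefit of the graph?* Hardness of exact inference does not answer it, because a good crawler need not compute any posterior.

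In this paper, we answer the question for known instances with constant rates and binary edge weights. We measure a crawler by its staleness, the average number of out-of-date copies. Our contributions are the following.

- We prove that with the one-bit observations of [4], staleness is NP-hard to approximate within $n^{1-\varepsilon}$, even if the crawler receives polynomially more bandwidth than the optimum (Theorem 4.1). This is tight, since round robin achieves a factor $n$ without looking at the graph. The proof shows that ORs of independent events can implement linear secret sharing against an adaptive observer.
- The same instances show that the graph can be very valuable. An adaptive crawler can beat every fixed schedule by a factor $n^{1-\varepsilon}$.
- We prove that timestamps remove the obstacle (Theorem 5.1). With $m$ sources and $O(\varepsilon^{-1}\log^4(m+n))$ times the bandwidth, a polynomial-time crawler is within $1+\varepsilon$ of every adaptive crawler, including those that also see timestamps. No assumption is made on degrees, rates, or overlaps.

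Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the impossibility result. Section 5 presents the timestamp-based crawler, and Section 6 concludes.

## 2 RELATED WORK

Cho and Garcia-Molina [6] studied freshness under Poisson changes, and Azar et al. [2] gave efficient near-optimal policies. Mahmoody et al. [15] obtained constant-factor schedules for the number of undiscovered items. Busa-Fekete et al. [5] incorporated noisy change signals. These works treat objects separately. Ramakanth et al. [17] studied correlated Wiener processes and showed that scheduling by age is nearly optimal. In our model, schedules that ignore the answers can lose a factor of almost $n$.

Apart from [4], the closest work is that of Ghuge et al. [8]. They probe a single sample of variables, each an OR of at most $\rho$ independent bits, and give an $O(\rho^2\log k)$-approximation for finding $k$ ones. Our problem evolves in time, and our guarantee has no polynomial dependence on $\rho$. Jiang et al. [10] proved a polynomial lower bound for active search under general distributions given by an oracle. Dagum and Luby [7] proved hardness of approximate inference for worst-case evidence. Our lower bound concerns an explicit OR network whose observations are generated by the network itself.

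We reduce from syndrome decoding, whose polynomial-factor hardness was proved by OpenAI [16] and strengthened by Song [18]. The reduction uses span-program secret sharing [12], the Kautz–Singleton design [13], and the cryptographic device of drowning a small shift in large noise. Barta et al. [3] earlier used gap problems on codes to hide a secret. Our algorithm is analyzed with speed augmentation [11]. Its linear program has three-way indistinguishability constraints, which extend the pairwise ones of the classical adversary method [1]. Its decoding step adapts the halving arguments of Yannakakis [19] and Hegedüs [9].

## 3 CRAWLING A LATENT BERNOULLI PROCESS

In this section, we define the problem and relate staleness to delays.

*Updates.* There are $n$ objects $V$ and $m$ sources $U$. In each step, source $u$ fires independently with a given rational probability $\lambda_u\in(0,1)$ and updates every object of a given set $S_u\subseteq V$. Every object lies in some $S_u$. This is the model of [4] with constant rates and weights $w(u\to v)=\mathbb 1\{v\in S_u\}$. Their convention $U=V$ is obtained by adding sources that never fire and objects that never change, which we do not count.

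Equivalently, source $u$ has Poisson *arrivals* of rate $\nu_u=-\ln(1-\lambda_u)$, and it fires in step $t$ if it has an arrival in $(t-1,t]$. We write
$$\Delta_v=\sum_{u:\,v\in S_u}\nu_u,\qquad p_v=1-e^{-\Delta_v}.$$
Thus $p_v$ is the probability that $v$ is updated in a given step.

*Crawlers.* A crawler of *speed* $K$ makes up to $K$ adaptive queries in each step, after that step's updates. It knows the instance and may be randomized. A *one-bit* crawler learns whether the queried object was updated since its previous query, as in [4]. A *timestamp* crawler learns the exact arrival times of all those updates, as from an edit history. It is not told their sources.

*Staleness.* Object $v$ is *stale* at step $t$ if it was updated at some step $s\le t$ and not queried in steps $s,\dots,t-1$. Given importances $\mu_v\ge0$, the staleness of crawler $\pi$ over horizon $H$ is
$$\mathsf{St}_H(\pi)=\frac1H\sum_{t=1}^H\sum_{v}\mu_v\Pr[v\text{ is stale at }t].$$
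This is the complement of freshness [2, 6]. Every crawler has $\mathsf{St}_H\ge\sum_v\mu_vp_v$. Round robin has $\mathsf{St}_H\le n\sum_v\mu_vp_v$, so it is an $n$-approximation.

*Inserted arrivals.* To *insert* $(u,s)$ is to add one arrival of $u$ at a uniformly random time in step $s$. By the Mecke formula [14, Theorem 4.1], the expected number of arrivals of $u$ in step $s$ that have a given property equals $\nu_u$ times the probability that the inserted arrival has it. After this insertion, let $s+\delta(u,s,v)$ be the first step, from $s$ on, in which $v$ is queried. We call $\delta$ the *delay*.

**Lemma 3.1.** *For every crawler and every object $v$,*
$$\Pr[v\text{ is stale at }t]\ \ge\sum_{u:\,v\in S_u}\nu_u\sum_{j=0}^{t-1}\big(\Pr[\delta(u,t-j,v)\ge j]-(j+1)\Delta_v\big)_+,\tag{1}$$
$$\frac1H\sum_{t=1}^H\Pr[v\text{ is stale at }t]\ \le\ p_v+\sum_{u:\,v\in S_u}\nu_u\sup_s\mathbb E\,\delta(u,s,v).\tag{2}$$

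*Proof.* At most one arrival is the last to update $v$ by the end of step $t$. If it lies in step $t-j$ and has delay at least $j$, then $v$ is stale at $t$. An arrival inserted in step $t-j$ fails to be last with probability at most $(j+1)\Delta_v$. The Mecke formula gives (1).

If $v$ is stale but not updated at $t$, then some arrival in a step $s<t$ has delay at least $t-s$. An arrival of delay $\delta$ accounts for at most $\delta$ such steps. This gives (2). □

## 4 AN IMPOSSIBILITY RESULT FOR ONE-BIT CRAWLERS

In this section, we show that it is NP-hard even to tell whether the graph is useful. We rely on the following result.

**Gap syndrome decoding** ([16, Chapter 7, Corollary 15]; also implied by [18]). *Given a linear system over $\mathbb F_2$ in $N_0$ variables and an integer $k\geq1$, it is NP-hard to distinguish whether some solution has Hamming weight at most $k$, or every solution has weight greater than $N_0^{1/200}k$.*

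**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following cases are NP-hard to distinguish, for instances with $\mu_v\equiv1$ and $m\le\mathrm{poly}(n)$.*

- *Yes: some one-bit crawler of speed $1$ has $\mathsf{St}_H\le n^{\varepsilon}$ for all $H$.*
- *No: every one-bit crawler of speed at most $n^c$, regardless of its running time, has $\mathsf{St}_H\ge n^{1-\varepsilon}$ for all $H\ge n$.*

In the construction, most objects are *payloads* that change rarely. Each change is announced in a small set of *sentinel* objects, but only through a parity of update counts. A sparse solution of the linear system tells the crawler which counts to read. Without one, the announcement is erased before it can be read.

*Proof.* **Step 1: Make the system sparse.** We may assume that $N_0$ is large, that $k\le N_0$, and that there are at most $N_0$ equations. Multiply the right-hand side by a new variable $z_1$, so that the system is homogeneous. Split each equation into equations of at most three terms, using new variables for partial sums. In total we have added at most $J=2N_0^2$ variables. Then give each original variable $J-1$ copies, tied to it by two-term equations.

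After padding with unused variables, there are $N=4N_0^3$ variables and at most $N$ equations. We view an equation as a nonempty set $g\subseteq[N]$ of size at most three, called a *check*. A *witness* is a set $Z\subseteq[N]$ that contains $1$ and has even intersection with every check. Put
$$d=2Jk\le N,\qquad A=\lfloor N^{1/3000}\rfloor.$$
In the Yes case, some witness has size at most $Jk+J\le d$. In the No case, every witness has size greater than $JkN_0^{1/200}\ge A^4d$.

**Step 2: Build the process.** Let $\kappa=\lceil3/\varepsilon\rceil$ and $r=10^7\kappa^2$. Asymptotic notation treats them as constants. Let $M=N^{44}$, let $q\in[M,2M]$ be prime, and set
$$T=3rqdM,\qquad \tau=T/N^{12},\qquad n_0=q^\kappa.$$

There are $rq$ *vaults*, indexed by $[r]\times\mathbb F_q$. Each vault has $N$ *bins*, and each bin has $M$ sentinels. There are $n_0$ payloads, one for each polynomial $f$ over $\mathbb F_q$ of degree less than $\kappa$. The *guards* of $f$ are the $r$ vaults $(j,f(j))$. Any $\kappa$ guards determine $f$, and each vault guards a $1/q$ fraction of the payloads.

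To *throw a ball* into a bin is to update a uniformly random sentinel in it. The sources form the following classes.

| Class | Effect of an arrival | Nominal rate |
|---|---|---|
| One per vault and check $g$ | throws a ball into each bin of $g$ | $N/\tau$ |
| One *pair* class per bin | throws two independent balls into the bin | $N^8/\tau$ |
| One *eraser* per vault | updates all sentinels of the vault | $1/(AT)$ |
| One per payload $f$ | updates $f$ and throws a ball into bin 1 of each guard | $1/(n_0T)$ |

A class has one source for each outcome of its throws, and each has $\lambda_u$ equal to the nominal rate divided by the class size. Hence all weights are binary, and the total Poisson rate of a class is between one and two times its nominal rate. Each class has at most $M^r$ sources, so the construction is polynomial.

Both $T$ and the number of sentinels are $O(N^{89})$. Also $n_0\le n\le2n_0$, $n_0\ge N^{176}$, and $n^\varepsilon\ge N^{132}$. We choose $c>0$ so that $n^c\le A$.

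**Step 3: Crawl a Yes instance.** Let $Z$ be a witness of size at most $d$. The crawler works in periods of $T$ steps, each divided into thirds.

1. Each vault gets a fixed slot of $dM$ steps, in which the crawler queries all sentinels in the bins of $Z$. The vault raises an *alarm* if the number of positive answers is odd.
2. A payload is a *suspect* if at least $r/2$ of its guards raised an alarm in this period or the previous one. The crawler queries as many suspects as fit.
3. The crawler continues a round robin over the payloads.

The last part ensures that every payload delay is $O(n_0)$.

Insert an arrival of $f$ in period $i$, and consider periods $i-1,i,i+1$. A vault is *touched* if it guards a payload that has a non-inserted arrival in these periods. It is *faulty* if one of the following happens in these periods:

- its eraser fires;
- one of its check or pair arrivals falls in one of its own slots;
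- two balls, from its check and pair arrivals or from the inserted arrival, land on the same sentinel of the vault.

Given the inserted arrival, vaults are faulty independently. In three periods, each bin receives $O(N^{20})$ of these balls in expectation. So the probability of being faulty is
$$O(1/A)+O(N^{21}/q)+O(N^{41}/M)=O(1/A).$$

Each of the following statements fails with probability $O(1/n_0)$.

(i) Every payload has fewer than $r/8$ faulty guards. The union bound is $n_02^r\,O(1/A)^{r/8}$, which suffices by the choice of $r$.

(ii) There are at most $\ln n_0$ non-inserted payload arrivals in the three periods. Their number is Poisson with mean at most $6$.

(iii) None of these arrivals belongs to $f$, and fewer than $\kappa$ of them touch a guard of $f$. The failure probability is at most $6/n_0+(6r/q)^\kappa$.

Assume all three. Every check or pair arrival puts an even number of balls into the bins of $Z$, while the inserted arrival puts one ball there in each guard. Consider a guard of $f$ that is not faulty, not touched, and not being read at the step of insertion. It raises an alarm at its next reading. At most $r/8+\kappa^2+1\le r/2$ guards are excluded, so $f$ is a suspect in period $i+1$.

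Likewise, a vault that is not faulty, not touched, and not a guard of $f$ raises no alarm in periods $i$ and $i+1$. So each suspect of period $i+1$ has at least $\kappa$ guards among the at most $r(1+\ln n_0)$ vaults that are touched or guard $f$. There are therefore at most $(r(1+\ln n_0))^\kappa\le T/3$ suspects, and all are queried.

Thus the expected delay of $f$ is at most $2T+O(1)$. The payloads have total rate at most $2/T$, so by (2) they contribute $O(1)$ to the staleness. The sentinels contribute $O(N^{89})$. The total is at most $n^\varepsilon$.

**Step 4: Limit the attention of a crawler in a No instance.** Fix a one-bit crawler of speed at most $A$ and a step $s$. Let $D=\lfloor n_0/(4A)\rfloor$. Let $I$ be the $\tau$ steps starting at $s$, and let $I'$ be the next $A^2T$ steps. Both intervals lie within the $D$ steps starting at $s$.

For a payload $f$, run the crawler through step $s+D-1$, but halt it just before it does any of the following:

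- query $f$ at step $s$ or later;
- exceed $y_1=M/N^9$ queries to the guards of $f$ during $I$;
- exceed $y_2=A^4dM/2$ queries to the guards of $f$ during $I'$.

Let $G_f$ be the event that it is halted. Write $\Pr_0$ for the original process. Write $\Pr_1$ for the process with an arrival of a uniformly random source of $f$ inserted at step $s$. Under $\Pr_0$, the unhalted run does not depend on $f$. Averaging and Markov's inequality give
$$\frac1{n_0}\sum_f\Pr\nolimits_0[G_f]\le\frac{AD}{n_0}+\frac{A\tau}{qy_1}+\frac{A^3T}{qy_2}\le\frac14+\frac{3rAd}{N^3}+\frac{6r}{A}=\frac14+o(1).\tag{3}$$

**Step 5: Show that the insertion is hidden.** We claim that, uniformly in $f$, $s$, and the crawler,
$$\big|\Pr\nolimits_1[G_f]-\Pr\nolimits_0[G_f]\big|=o(1).\tag{4}$$
The halted crawler never sees the inserted update of $f$ itself. So under $\Pr_\sigma$, the insertion just adds $\sigma\in\{0,1\}$ balls to bin 1 of each guard. Call a ball *special* if it is inserted, or is thrown into a guard by a check or pair arrival during $I$. The *environment* consists of all other arrivals and the crawler's coins. It is independent of the special balls, and its law does not depend on $\sigma$.

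*Removing the arrival times.* Postpone all special balls to the first step of $I'$. The run is unchanged unless, in the postponed run, a query during $I$ goes to a sentinel that receives a special ball. Those queries depend only on the environment. A given sentinel receives a special ball with probability at most $5N^8/M$. So postponement changes the probability of $G_f$ by at most $5N^8y_1/M=5/N$.

Except with probability $re^{-A}$, the eraser of every guard fires during $I'$. Fix such an environment. A postponed ball can affect only the first query to its sentinel after $I$. If that query comes after $I'$, the answer is positive in any case. Hence $G_f$ is decided by a decision tree that probes at most $y_2$ sentinels and learns whether each holds a special ball.

*Reducing to counts.* For each of the $rN$ bins $b$ in the guards, let $C_b$ be its number of special balls. Given these counts, the positions are independent and uniform. By symmetry, we may assume that the tree probes the sentinels of each bin in a fixed order. Let $h_b\sim\mathrm{Bin}(C_b,1/2)$ be the number of special balls in the first half of that order.

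We can simulate the tree by a procedure that is given all the $h_b$, and asks for $C_b$ only when the tree enters the second half of bin $b$. The procedure generates the positions within each half itself. It asks for at most $y_2/(M/2)=A^4d$ counts.

*Reducing to parities.* If $b$ is bin $i$ of a guard, then
$$C_b=2Y_b+R_b,\qquad R_b=\sigma\mathbb 1\{i=1\}+\sum_{g\ni i}X_g.$$
Here $Y_b$ and $X_g$ count that guard's pair and check arrivals during $I$. They are independent Poisson variables, with means in $[N^8,2N^8]$ and $[N,2N]$ respectively. Let $\xi_b=R_b\bmod2$. We modify the joint law of $(C,h)$ three times, and bound each change in total variation.

1. Replace $C_b$ by $2Y_b+\xi_b$. Shifting a Poisson variable of mean $\alpha$ by one changes its law by at most $\alpha^{-1/2}$. Conditioning on the $X_g$, the total cost is at most $\sum_b N^{-4}\,\mathbb ER_b=O(1/N)$.
2. Draw $h_b$ from $\mathrm{Bin}(2Y_b,1/2)$ instead of $\mathrm{Bin}(2Y_b+\xi_b,1/2)$. The cost per bin is at most $\mathbb E(Y_b+1)^{-1/2}\le N^{-4}$.
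3. Make the parity of each $X_g$ exactly uniform. The cost per check is at most $e^{-2N}$.

The total cost is $o(1)$. Now $(Y,h)$ is independent of $\xi$, and its law does not depend on $\sigma$. Given $(Y,h)$, asking for $C_b$ reveals only $\xi_b$. Independently in each guard, the vector $\xi$ is uniform on the coset
$$\sigma e_1+\mathrm{span}\{\mathbb 1_g:g\text{ is a check}\}\subseteq\mathbb F_2^N.$$

Let $W\subseteq[N]$ have size at most $A^4d$. The restriction of $e_1$ to $W$ lies in the span of the restricted checks. Otherwise some vector supported on $W$ would be orthogonal to all checks but not to $e_1$, and its support would be a witness of size at most $A^4d$. So the law of $\xi|_W$ does not depend on $\sigma$.

Fix $(Y,h)$ and the coins of the procedure. Each possible transcript specifies at most $A^4d$ parities, so it has the same probability for both values of $\sigma$. This proves (4).

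**Step 6: Conclude.** By (3) and (4), an arrival inserted at any step for a uniformly random payload has delay at least $D$ with probability at least $3/4-o(1)$. The payloads have equal rates, their total rate is at least $1/T$, and $D\Delta_f=o(1)$. By (1), at least $D/(2T)$ payloads are stale in expectation at every step $t\ge D$. For $H\ge n$, we obtain
$$\mathsf{St}_H\ge\frac D{4T}=\Omega(n/N^{90}),$$
which exceeds $n^{1-\varepsilon}$. □

**Corollary 4.2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time one-bit crawler of speed $n^c$ is always within a factor $n^{1-\varepsilon}$ of the best one-bit crawler of speed $1$. This holds for any fixed polynomial horizon $H\ge n$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon/3$. Such a crawler has staleness at most $n^{1-2\varepsilon/3}$ on Yes instances and at least $n^{1-\varepsilon/3}$ on No instances. Polynomially many simulations distinguish the two. □

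If a crawler's queries do not depend on the answers, then (4) holds trivially, even on Yes instances. On those instances, adaptivity therefore improves on every fixed schedule by a factor of at least $n^{1-2\varepsilon}$.

## 5 TIMESTAMP-BASED CRAWLER

The construction above works because a one-bit crawler cannot tell which updates belong to the same arrival. In this section, we show that this information suffices for near-optimal crawling. Let $\mathsf{OPT}_H$ be the infimum of $\mathsf{St}_H$ over all timestamp crawlers of speed $K$. These include all one-bit crawlers of that speed.

**Theorem 5.1.** *Given any instance, any importances, an integer $K\ge1$, and $\varepsilon\in(0,1)$, one can construct in expected polynomial time a timestamp crawler of speed $O(K\varepsilon^{-1}\log^4(m+n))$ such that*
$$\mathsf{St}_H\le(1+\varepsilon)\,\mathsf{OPT}_H\qquad\text{for all }H\ge4n.$$
*The crawler runs in expected polynomial time per step.*

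For each time scale, a linear program selects the objects to poll and the updates to catch quickly. When polling reveals an arrival, a short adaptive search finds the objects that need a query. We treat the $\nu_u$ as given numbers. Using rational approximations changes only the absolute constants.

### 5.1 Linear Program

Let $L=\lceil\log_2(m+n)\rceil+3$. The *scales* are the powers of two $d=1,2,\dots,d_{\max}$ that are at most $n$. Let $V_d=\{v:8d\Delta_v\le1\}$. Add a null source $0$ with $S_0=\emptyset$ and $\nu_0=0$, and put $U_0=U\cup\{0\}$.

At scale $d$, the variables are $x_{ua}\in[0,1]$ and $b_a\ge0$, for $u\in U_0$ and $a\in V$. We minimize
$$\Phi_d=d\sum_u\nu_u\sum_{v\in S_u\cap V_d}\mu_v\left(\tfrac34-x_{uv}\right)_+$$
subject to the following constraints, for all $u,u',w\in U_0$ and $v\in V$:
$$x_{wv}\le x_{uv}+\sum_{a\in S_u\triangle S_{u'}}\min\{x_{ua},x_{u'a}\}+\sum_{a\in S_{u'}\triangle S_w}x_{ua},\tag{5}$$
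$$\sum_ax_{ua}\le Kd,\tag{6}$$
$$\sum_a\Big(b_a+d\sum_u\nu_u(x_{ua}-b_a)_+\Big)\le3LKd.\tag{7}$$
With auxiliary variables, this is a linear program of polynomial size. One can read $x_{ua}$ as the probability of querying $a$ within $d$ steps of an arrival of $u$, and $b_a$ as the part supplied by routine polling.

**Lemma 5.2.** *For $H\ge4n$, the optimal values satisfy $\sum_d\Phi_d\le8\,\mathsf{OPT}_H$.*

*Proof.* Fix a timestamp crawler of speed $K$. Choose a multiple $H'$ of $d_{\max}$ in $[H/4,H/2]$, and let $s$ be uniform in $[H']$. At scale $d$, let $R_u$ be the set queried in steps $s,\dots,s+d-1$ when $(u,s)$ is inserted. Use the same underlying process, coins, and insertion time for all $u$. Set $x_{ua}=\Pr[a\in R_u]$. Constraint (6) is immediate.

*Constraint (5).* The runs for $u$ and $u'$ coincide until the first query to $S_u\triangle S_{u'}$ from step $s$ on, and both runs make that query. So either $R_u\cap R_{u'}$ meets $S_u\triangle S_{u'}$, or $R_u=R_{u'}$. In the second case, apply the same argument to $u'$ and $w$. Either $R_u$ meets $S_{u'}\triangle S_w$, or $R_u=R_w$. A union bound for the event $v\in R_w$ gives (5).

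*Constraint (7).* Fix $a$. By linear programming duality,
$$\min_{b\ge0}\Big(b+d\sum_u\nu_u(x_{ua}-b)_+\Big)=\max\Big\{\sum_u\alpha_ux_{ua}:0\le\alpha_u\le d\nu_u,\ \sum_u\alpha_u\le1\Big\}.$$
Let $b_a$ and $\alpha$ be optimal. Split $[H']$ into blocks of $d$ steps and pick one uniformly. Mark each arrival of $u\in U$ in that block independently with probability $\alpha_u/(d\nu_u)$. The number $Z$ of marked arrivals is Poisson with mean at most $1$. Let $F_a$ be the event that $a$ is queried in the block or in the next $d$ steps. By the Mecke formula,
$$\sum_u\alpha_ux_{ua}\le\mathbb E[Z\mathbb 1_{F_a}]\le L\Pr[F_a]+\mathbb E\,2^{Z-L}\le L\Pr[F_a]+\frac1n.$$
Since $\sum_a\Pr[F_a]\le2Kd$, summing over $a$ gives (7).

*Objective.* For $d/2<j\le d$ and $v\in V_d$, we have $(j+1)\Delta_v\le1/4$. Also, the average over $s$ of $\Pr[\delta(u,s,v)\ge j]$ is at least $1-x_{uv}$. Sum (1) over $t\le H$, keeping the terms with $t-j\le H'$ and $1\le j\le d_{\max}$. Each scale accounts for at least $d/2$ values of $j$. By convexity of $(\cdot)_+$,
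$$\mathsf{St}_H\ge\frac{H'}{H}\sum_d\frac{\Phi_d(x)}2\ge\frac18\sum_d\Phi_d(x).\qquad\square$$

### 5.2 Resolving One Arrival

Fix a scale $d$ and an optimal solution. The *targets* of source $w$ are
$$\mathcal T_w=\{v\in S_w\cap V_d:x_{wv}\ge1/2\}.$$
Let $\Gamma=24L$, and draw independent thresholds $\theta_a$ uniformly from $(0,1/\Gamma)$. Define
$$Q_u=\{a:x_{ua}>\theta_a\},\qquad B=Q_0\cup\{a:b_a>\theta_a\}.$$
We say that $u$ and $u'$ *conflict* if $Q_u\cap Q_{u'}$ meets $S_u\triangle S_{u'}$. No source conflicts with itself.

**Lemma 5.3.** *With probability at least $1/3$, all of the following hold.*

(a) *If $u,u'$ do not conflict and $Q_u$ is disjoint from $S_{u'}\triangle S_w$, then $\mathcal T_w\subseteq Q_u$.*

(b) *$|Q_u|\le2\Gamma Kd$ for all $u$.*

(c) *$|B|+d\sum_u\nu_u|Q_u\setminus B|\le8L\Gamma Kd$.*

*Proof.* For $v\in\mathcal T_w$, one of the three terms on the right of (5) is at least $1/6$. Write that term as $\sum_az_a$. The probability that $z_a\le\theta_a$ for all its summands is at most $e^{-\Gamma/6}=e^{-4L}$. Otherwise $v\in Q_u$, or $u,u'$ conflict, or $Q_u$ meets $S_{u'}\triangle S_w$. A union bound over at most $2^{4L}$ tuples shows that (a) fails with probability below $0.01$.

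By (6) and the Chernoff bound, (b) fails with probability at most $2^Le^{-\Gamma/3}<0.01$.

Finally, $\Pr[a\in Q_u\setminus B]\le\Gamma(x_{ua}-b_a)_+$. By (6) and (7), the left side of (c) has mean at most $4L\Gamma Kd$. So (c) fails with probability at most $1/2$. □

These properties can be checked in polynomial time, and we resample until they hold.

Consider one arrival whose timestamp is known. To *test* an object is to query it and check whether this timestamp occurs among its update times, including those retrieved earlier. A test of $a$ reveals whether $a\in S_u$, where $u$ is the unknown source. Other arrivals do not affect the answer.

Given a set of candidate sources, fix for each object a majority answer among the candidates, breaking ties arbitrarily. A candidate *deviates* at $a$ if its answer there is not the majority answer. We say that $u$ *dominates* $u'$ if they do not conflict, or if $u'$ deviates at some $a\in Q_u$.

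In a conflicting pair, one member deviates at an object of $Q_u\cap Q_{u'}$. So in every pair, at least one member dominates the other. Each candidate also dominates itself. Hence some candidate dominates at least half of the set.

**Algorithm 1** Resolve

```
Input: a timestamp and the answers to the tests of all objects in B
1: E ← B
2: loop
3:     C ← {u ∈ U_0 : S_u agrees with all answers on E}
4:     if T_w ⊆ E for every w ∈ C then stop
5:     k ← least number in {1, 2, 4, ...} such that
           C_k = {u ∈ C : |Q_u \ B| ≤ k} is nonempty
6:     choose u ∈ C_k that dominates at least half of C_k
           (majorities are taken in C_k)
7:     test every object of Q_u \ E, and set E ← E ∪ Q_u
```

**Lemma 5.4.** *On an arrival of $u^*$, Algorithm 1 stops with $\mathcal T_{u^*}\subseteq E$ after at most $4L|Q_{u^*}\setminus B|$ tests. Moreover, if $S_{u^*}\cap B=\emptyset$, then $\mathcal T_{u^*}=\emptyset$.*

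*Proof.* The true source always lies in $C$, so $\mathcal T_{u^*}\subseteq E$ upon stopping. We use the following observation.

$(*)$ If $Q_u\subseteq E$ and some $u'\in C$ does not conflict with $u$, then the algorithm stops.

Indeed, every $w\in C$ agrees with $u'$ on $Q_u$, so Lemma 5.3(a) gives $\mathcal T_w\subseteq Q_u$.

Consider an iteration after which the algorithm does not stop. If some answer on $Q_u$ is not the majority answer, at most half of $C_k$ survives. Otherwise, every candidate that deviates on $Q_u$ is eliminated. By $(*)$, so is every candidate that does not conflict with $u$. Thus all candidates dominated by $u$ are eliminated, and again at most half of $C_k$ survives.

It follows that each value of $k$ is used at most $L$ times. If $Q_{u^*}\subseteq B$, the algorithm stops immediately by $(*)$. Otherwise $k<2|Q_{u^*}\setminus B|$ throughout. Each iteration makes at most $k$ tests, and summing over powers of two gives the bound.

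For the last claim, apply Lemma 5.3(a) with $u=u'=0$ and $w=u^*$. It gives $\mathcal T_{u^*}\subseteq Q_0\cap S_{u^*}=\emptyset$. □

### 5.3 Scheduling the Queries

Some objects change too often to be worth maintaining. Sort the objects by decreasing $\mu_v(1-p_v)/p_v$. Let $V^*$ be the shortest prefix with $\sum p_v\ge2K$, or all of $V$ if there is no such prefix. Then $\sum_{v\in V^*}p_v\le3K$.

**Lemma 5.5.** *For $H\ge n$, we have $\mathsf{OPT}_H\ge\sum_{v\notin V^*}\mu_v+\sum_{v\in V^*}\mu_vp_v$.*

*Proof.* Fix a crawler of speed $K$. Let $Hy_v$ be one plus its expected number of queries to $v$, so that $\sum_vy_v\le2K$. Each step at which $v$ is not stale lies in an update-free run of steps that follows a query or the start. Such a run has expected length $(1-p_v)/p_v$. Also, $v$ is stale whenever it is updated. So the expected fraction of non-stale steps is at most
$$\min\{y_v,p_v\}\,\frac{1-p_v}{p_v}.$$
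By the greedy rule for fractional knapsack, the weighted sum of these fractions is at most $\sum_{v\in V^*}\mu_v(1-p_v)$. □

*Proof of Theorem 5.1.* **Step 1: Define the crawler.** Let $\eta$ be the largest power of $1/2$ that is at most $\varepsilon/264$. Put
$$P_d=\{v\in V^*:16d\Delta_v>1\}\quad(d<d_{\max}),\qquad P_{d_{\max}}=V.$$
For $d<d_{\max}$, each $v\in P_d$ has $p_v\ge1/(32d)$. Since also $n<2d_{\max}$, we have $|P_d|\le96Kd$ at every scale.

The scales run in parallel, each with $72L^2\Gamma K/\eta$ queries per step. There are at most $L$ scales, so the speed is $O(KL^4/\varepsilon)$.

Scale $d$ divides time into blocks of $\ell_d=\max\{1,\eta d\}$ steps. It processes each block during the $\ell_d$ steps that begin with the block's last step. It first queries $B\cup P_d$. It then runs Algorithm 1 on each timestamp from the block that occurs in an object of $B$. Work that is unfinished when the time runs out is dropped.

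**Step 2: Bound the delays.** Let $\beta=8L\Gamma Kd$. At least $9L\beta$ queries are available per block. Both $|B|$ and $|P_d|$ are at most $\beta$, so these objects are always queried. In particular, objects of $P_d$ have delay at most $2(\ell_d-1)\le2\eta d$. The top scale guarantees delay at most $2\eta n$ for every object.

Insert an arrival of $u$. By Lemmas 5.3 and 5.4, each arrival costs at most $\beta$ tests. The total cost $W$ of the other arrivals in the block is compound Poisson, with mean at most $4L\beta$. Using $e^z-1\le(e-1)z$ on $[0,1]$, we obtain
$$\Pr[W>8L\beta]\le e^{-8L}\,\mathbb Ee^{W/\beta}\le e^{-8L+4(e-1)L}\le1/n.$$
If $W\le8L\beta$, the block needs at most $(8L+3)\beta\le9L\beta$ queries, and nothing is dropped. Lemma 5.4 then shows that all targets of $u$ are queried. So a target of $u$ at scale $d$ has expected delay at most
$$2\eta d+\frac1n\cdot2\eta n\le4\eta d.$$

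**Step 3: Charge the delays.** Write $\bar\delta_{uv}=\sup_s\mathbb E\,\delta(u,s,v)$. Apply (2) to the objects of $V^*$, and count all other objects as always stale. Lemma 5.5 gives
$$\mathsf{St}_H\le\mathsf{OPT}_H+\sum_u\sum_{v\in S_u\cap V^*}\mu_v\nu_u\bar\delta_{uv}.$$
If $v\in V^*$ has $\Delta_v>1/8$, then $v\in P_1$ and its delay is zero. Every remaining pair $(u,v)$ has $v\in V_1$ and falls into one of three cases.

- *The object $v$ is a target of $u$ at scale $1$.* Then $\bar\delta_{uv}\le4\eta$. Since $\Delta_v\le2p_v$, these pairs contribute at most $8\eta\sum_v\mu_vp_v\le8\eta\,\mathsf{OPT}_H$.
- *The smallest scale at which $v$ is a target of $u$ is $d>1$.* Then $\bar\delta_{uv}\le4\eta d$. At scale $d/2$, we have $v\in V_{d/2}$ and $x_{uv}<1/2$. So the pair contributes at least $\mu_v\nu_ud/8$ to $\Phi_{d/2}$.
- *The object $v$ is never a target of $u$.* Let $d$ be the largest scale with $v\in V_d$. Then $v\in P_d$, so $\bar\delta_{uv}\le2\eta d$. The pair contributes at least $\mu_v\nu_ud/4$ to $\Phi_d$.

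The last two cases together cost at most $32\eta\sum_d\Phi_d$. By Lemma 5.2,
$$\mathsf{St}_H\le(1+8\eta+256\eta)\,\mathsf{OPT}_H\le(1+\varepsilon)\,\mathsf{OPT}_H.\qquad\square$$

## 6 CONCLUSION

We studied when the graph behind a crawling problem can be used efficiently. The graph can reduce staleness by a factor of almost $n$. With one-bit observations, no efficient crawler can guarantee any polynomial part of this gain unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with polynomially more bandwidth. With timestamps, polylogarithmically more bandwidth recovers the gain up to a factor $1+\varepsilon$.

The lower bound carries over to fractional weights and time-varying rates, since those models contain ours. The algorithm assumes binary weights, known constant rates, and complete lists of exact update times. Whether it extends to fractional weights, or to queries that return only the latest timestamp, remains open.
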